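# Maximum likelihood in the uniform deconvolution model with unknown width

Claude

*Autonomous unpublished manuscript*

We consider data blurred by uniform noise of unknown width, and maximize the likelihood jointly over the width and the hidden distribution. We assume that the hidden density is Lipschitz and positive on its support, a compact interval whose length is not a multiple of the true width, and that the width is identifiable. We prove that the maximum likelihood estimator of the width converges at rate $n^{4/9}$ to a multiple of Chernoff's distribution, although the rate $\sqrt n$ is attainable. The log likelihood ratio grows like $n^{1/9}$.

For a continuously differentiable density we also find the fluctuations of the kernel density estimator based on the joint MLE, at all but finitely many points of the support. For bandwidths of order strictly between $n^{-1/3}\log^2n$ and $n^{-1/27}$, they have the same normal limit as when the width is known. For larger bandwidths tending to zero, a Chernoff term takes over, unless its coefficient vanishes.

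*Key Words and Phrases:* blind deconvolution, profile likelihood, semiparametric mixture, Chernoff's distribution, kernel estimator.

## 1 Introduction

In uniform or "boxcar" deconvolution one observes the sum of a variable of interest and independent uniform noise. GROENEBOOM and JONGBLOED (2003) proposed to estimate the hidden density by smoothing the nonparametric maximum likelihood estimator (MLE). They showed that smoothing turns the cube root asymptotics of the MLE into asymptotic normality. Their motivation was deblurring, and they took the width of the blur to be known.

In deblurring the width often has to be found from the data. It is then the Euclidean parameter of a mixture model in the sense of KIEFER and WOLFOWITZ (1956), and the natural course is to maximize the likelihood over it as well. In several such models this gives an efficient estimator (VAN DER VAART, 1996), and the general theory of MURPHY and VAN DER VAART (2000) gives conditions under which the profile log likelihood is asymptotically a parabola.

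We show that in uniform deconvolution the profile log likelihood is asymptotically a parabola plus a Brownian motion, on the scale $n^{-4/9}$. The exponent can be understood as follows. The MLE of the distribution function has about $n^{1/3}$ jumps. The position of a jump near $x$ is decided by the observations near $x$ and near $x+b$, where $b$ is the width. Changing $b$ by $\Delta$ slides one group of observations against the other, and changes the contribution of that jump by an amount of order $(n^{1/3}|\Delta|)^{1/2}$. These changes add up to $n^{1/3}|\Delta|^{1/2}$, which balances the drift $n\Delta^2$ at $|\Delta|=n^{-4/9}$. The resulting error enters the density estimator, so that heavy smoothing brings a non-normal limit back.

For known width, the variance factor $F_0(1-F_0)$ of the density estimator appears in VAN ES (2011) and GROENEBOOM and JONGBLOED (2025). The latter paper stresses that no explicit form of the MLE is known once the hidden support is longer than the noise interval. Our results include that case. Finding a blur from the zeros of its Fourier transform is an old idea (CANNON, 1976). For noise whose characteristic function decays exponentially, an unknown scale was studied by BUTUCEA and MATIAS (2005).

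Whether a profile estimator with a monotone nuisance parameter is $\sqrt n$-consistent has been asked for regression models by GROENEBOOM and HENDRICKX (2018) and BALABDAOUI, DUROT and JANKOWSKI (2019). We do not treat those models.

## 2 Uniform deconvolution with unknown width

We observe $Z_i=X_i+b_0U_i$, $i=1,\dots,n$, where all $X_i\sim F_0$ and $U_i\sim\text{Uniform}[0,1]$ are independent. The model consists of the densities
$$g_{b,F}(z)=b^{-1}F[z-b,z],\qquad b\in[b_-,b_+],$$
where $0<b_-<b_0<b_+<\infty$ and $F$ is an arbitrary distribution. Here $F[z-b,z]$ is the mass of the closed interval, so the likelihood attains its maximum. By a change of units we take $b_0=1$. We write $g_F=g_{1,F}$ and $g_0=g_{F_0}$. The distribution of $Z_1$ is $G_0$, and $\mathbb G_n$ is the empirical distribution.

We use two conditions.

**(F)** $F_0$ has support $[0,M]$, where $M$ is not an integer, and has a density $f_0$ that is Lipschitz and strictly positive on $[0,M]$.

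**(B)** If $g_{b,F}=g_0$ almost everywhere, with $b\in[b_-,b_+]$, then $b=1$.

Under $g_{b,F}$ the fractional part of $Z/b$ is uniform:
$$\sum_{j\in\mathbb Z}g_{b,F}(z+jb)=1/b\quad\text{for almost all }z. \tag{1}$$
This is the source of information on $b$. Put
$$f^\circ(x)=\sum_{j\in\mathbb Z}f_0(x+j),\qquad I=\int_0^1(f^\circ-1)^2\,dx .$$
Under (F), $f^\circ$ jumps at the integers. So $I>0$, and $Ee^{2\pi\mathrm ikX_1}\ne0$ for some $k\ge1$. The derivative of $b\mapsto Ee^{2\pi\mathrm ikZ_1/b}$ at $b=1$ is $-Ee^{2\pi\mathrm ikX_1}$. Hence, for this $k$ and some $c>0$,
$$\big|Ee^{2\pi\mathrm ikZ_1/b}\big|\ge c|b-1|\quad\text{for $b$ near }1. \tag{2}$$

EXAMPLE 1. Under (F), condition (B) holds if $b_->1/2$ and $f_0(0)\ne f_0(M)$. Indeed, $g_0'$ has jumps $f_0(0),-f_0(0),-f_0(M),f_0(M)$ at $0,1,M,M+1$. By (1) these must cancel modulo $b$, which forces $1/b$ to be an integer.

Section 3 states the result for the width, and Sections 4 to 6 prove it. Section 7 treats density estimation.

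Throughout, $\lesssim$ denotes inequality up to a constant not depending on $n$ or $b$, and $\|\cdot\|$ is the $L_2$ norm. For an interval $J$, $\|f\|_J$ is the supremum of $|f|$ plus the variation of $f$ on $J$. We often use the bound
$$\Big|\int_Jf\,d\nu\Big|\lesssim\|f\|_J\sup_{J'\subset J}|\nu(J')|, \tag{3}$$
where $J'$ ranges over intervals. Brownian integrals of functions of bounded variation are defined pathwise by partial integration, so (3) applies to them too.

## 3 The maximum likelihood estimator of the width

The profile log likelihood is
$$\ell_n(b)=\max_F\sum_{i=1}^n\log g_{b,F}(Z_i).$$
Let $(\hat b_n,\hat F_n)$ be a joint maximizer. We take $\hat F_n$ with finite support, contained in $[\min Z_i,\max Z_i-\hat b_n]$ when this interval is nonempty. Moving mass into that interval cannot lower the likelihood.

The constant in our limit theorem is built from two objects.

The first describes the jumps of the MLE. Fix $y\in(0,1)$ with $y<M$ and $M-y\notin\mathbb Z$. Let $m$ be the largest integer with $y+m<M$, put $g_j=g_0(y+j)$, and let $W_0,\dots,W_{m+1}$ be independent two-sided Brownian motions. Given functions $\varphi_0,\dots,\varphi_m$, set $\varphi_{-1}=\varphi_{m+1}=0$ and
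$$e_j=\frac{\varphi_j-\varphi_{j-1}}{g_j},\qquad B_j=\frac{W_{j+1}}{\sqrt{g_{j+1}}}-\frac{W_j}{\sqrt{g_j}},\qquad Y_j(s)=B_j(s)+\int_0^s(e_j-e_{j+1}).$$
A *stationary solution at $y$* is a right-continuous process $(\varphi_j)$, jointly stationary with the increments of $(W_j)$, such that for $0\le j\le m$:

- $\Phi_j(s)=\varphi_j(s)+f_0(y+j)s$ is nondecreasing;
- every point of the support of $d\Phi_j$ is a global maximizer of $Y_j$.

We show in Section 6 that a stationary solution exists for almost every $y$, that it is unique, and that the $\Phi_j$ are step functions. Let $\mu(y+j)$ be the expected sum of the squared jumps of $\Phi_j$ in $(0,1]$. This defines $\mu$ almost everywhere on $(0,M)$.

The second object describes how a jump moves with $b$. Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$, and let $\bar B$ be an independent two-sided Brownian motion. For $0<\lambda<1$, let $A_\lambda$ be the maximizer of
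$$\mathcal Z_\lambda(s)=-(1-\lambda)R(s)-\lambda R(s+1)+\sqrt{\lambda(1-\lambda)}\,\{\bar B(s+1)-\bar B(s)\}.$$
Put $\pi(\lambda)=P(-1<A_\lambda<0)$ and
$$\lambda(x)=\frac{g_0(x)}{g_0(x)+g_0(x+1)},\qquad \sigma^2=2\int_0^M\frac{\pi(\lambda(x))\,\mu(x)}{g_0(x)+g_0(x+1)}\,dx. \tag{4}$$

Finally, let $\mathbb B$ be a two-sided Brownian motion. Then $\mathbb C=\operatorname{argmax}_s\{\mathbb B(s)-s^2\}$ has Chernoff's distribution.

THEOREM 1. *Let (F) hold. Then $0<\sigma<\infty$, and:*

*(i) In the topology of uniform convergence on compact sets,*
$$n^{-1/9}\{\ell_n(1+n^{-4/9}u)-\ell_n(1)\}\xrightarrow{\mathcal D}\sigma\mathbb B(u)-\tfrac12Iu^2 .$$

*(ii) If (B) also holds, then*
$$n^{4/9}(\hat b_n-1)\xrightarrow{\mathcal D}(2\sigma/I)^{2/3}\,\mathbb C .$$

*(iii) If (B) also holds, then*
$$n^{-1/9}\{\ell_n(\hat b_n)-\ell_n(1)\}\xrightarrow{\mathcal D}(2\sigma^4/I)^{1/3}\max_s\{\mathbb B(s)-s^2\}.$$

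REMARK. The limit in (iii) is almost surely positive. A likelihood ratio confidence set for $b$ with any fixed critical value therefore has coverage tending to zero.

The slow rate is not forced by the model, as an elementary moment estimator shows. Minimize $\sum_{k\ge1}2^{-k}|\int e^{2\pi\mathrm ikz/b}d\mathbb G_n(z)|$ over $|b-\hat b_n|\le n^{-1/4}$. By (3), this criterion is uniformly within $O_p(n^{-1/2})$ of its population version. By (1) and (2), its minimizer is then $\sqrt n$-consistent.

The proof of Theorem 1 starts from a crude rate.

LEMMA 1. *Under (F) and (B), $\hat b_n-1=O_p(n^{-1/3})$.*

PROOF. With probability tending to one the sample range exceeds $b_-$. Then $\hat b_n$ is at most the sample range, and the fitted density vanishes outside $[0,M+1]$. Over all $g_{b,F}$ with this property, the functions $(g_{b,F}+g_0)^{1/2}$ have uniformly bounded variation: they are monotone near $0$ and near $M+1$, and elsewhere $g_0$ is bounded below. Their $L_2$ bracketing entropy is thus $O(1/\epsilon)$.

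Under this entropy bound, the Hellinger distance from the fitted density to $g_0$ is $O_p(n^{-1/3})$ (VAN DE GEER, 2000, Theorem 7.4). Weak compactness and (B) give $\hat b_n\to1$ in probability, and (1) and (2) give the rate. □

## 4 Gaussian approximation of the profile likelihood

From now on (F) is assumed. Put $\Delta=b-1$, $r_n=(\log n/n)^{1/3}$ and $a_n=n^{-1/2}\log n$. We only consider $|\Delta|\le r_n$.

We first transform the problem to unit width without moving the ends of the data. As $M$ is not an integer, there is a smooth function $v$ with
$$v(x+1)=v(x)+1,\qquad v=0\text{ near }0\text{ and near }M+1. \tag{5}$$
Let $T_b(x)=x+\Delta v(x)$, so that $T_b(x+1)=T_b(x)+b$. With $x_i=T_b^{-1}(Z_i)$ we get
$$\ell_n(b)=\max_F\sum_i\log g_F(x_i)-n\log b. \tag{6}$$
The $x_i$ have density $p_b=(g_0\circ T_b)T_b'=g_0(1+\alpha_b)$. The function $\alpha_b$ vanishes near $0$ and $M+1$, and $\|\alpha_b\|_{[0,M+1]}\lesssim|\Delta|$ because $g_0'$ has bounded variation.

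By Bernstein's inequality on a grid of quantiles, with probability tending to one,
$$n|\mathbb G_n(J)-G_0(J)|\lesssim\sqrt{nG_0(J)\log n}+\log n\quad\text{for all intervals }J. \tag{7}$$
The same bound then holds for the $x_i$ and $p_b$, for all $b$ at once. Let $d(x)=\min(x,M-x)$.

LEMMA 2. *On the event (7), for large $n$, every maximizer $F$ in (6) with finite support in $[0,M]$ satisfies*
$$|F(x)-F_0(x)|\lesssim r_n\{d(x)\vee a_n\}^{1/3},\qquad 0\le x\le M.$$

PROOF. Put $\varphi=F-F_0$. Differentiating the likelihood towards point masses gives the usual characterization
$$D(x):=\frac1n\sum_i\frac{1\{x\le x_i\le x+1\}}{g_F(x_i)}\le1,\quad\text{with equality at the atoms of }F. \tag{8}$$
Let $\tau$ be an atom and $0<w<1$. Let $N_0$ and $N_1$ count the $x_i$ in $[\tau,\tau+w)$ and in $(\tau+1,\tau+1+w]$. From $D(\tau)\ge D(\tau+w)$ and the monotonicity of $F$ we get
$$N_1\{F(\tau)-F(\tau+w-1)\}\le N_0\{F(\tau+w+1)-F(\tau)\}. \tag{9}$$

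*Global bound.* Take $w=r_n$. By (7), $N_k=nw\{g_0(\tau+k)+O(r_n)\}$. With $\lambda=\lambda(\tau)$, (9) becomes
$$\varphi(\tau)\le\lambda\varphi(\tau+w+1)+(1-\lambda)\varphi(\tau+w-1)+O(r_n).$$
The function $\Theta=1+F_0(1-F_0)$ satisfies
$$\lambda\Theta(\tau+1)+(1-\lambda)\Theta(\tau-1)=\Theta(\tau)-g_0(\tau)g_0(\tau+1).$$
Suppose $s=\sup\varphi/\Theta>0$. The supremum is attained at an atom $\tau$, since $\varphi-s'\Theta$ is nonincreasing between atoms for $0\le s'\le1$. As $\varphi=0$ outside $[0,M)$, we obtain
$$s\big[g_0(\tau)g_0(\tau+1)+\lambda1\{\tau+1\ge M\}+(1-\lambda)1\{\tau\le\tfrac12\}\big]\lesssim r_n .$$
The bracket is bounded away from zero on $[0,M]$, so $\sup\varphi\lesssim r_n$. Reflecting the line gives the lower bound.

*Bound near the ends.* Let $\tau$ be an atom in a small fixed neighbourhood of $0$. Put $\bar\tau=\tau\vee a_n$ and $w=w(\tau)=r_n\bar\tau^{1/3}$. Now (7) gives
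$$N_0=nw\{F_0(\tau)+O(w)\},\qquad N_1=nw\{g_0(\tau+1)+O(r_n+w\bar\tau^{-1/2})\}.$$
Since $F(\tau+w-1)=0$, (9) and the global bound yield $F(\tau)\le F_0(\tau)+O(w)$.

Similarly, $D(\tau)\ge D(\tau-w)$ gives $F(\tau-)\ge(N_0'/N_1')\{g_0(\tau+1)-O(r_n)\}$. Here $N_0'$ and $N_1'$ count the points in $[\tau-w,\tau)$ and $(\tau+1-w,\tau+1]$, and they obey the same estimates. Hence $F(\tau-)\ge F_0(\tau)-O(w)$.

Between atoms $\varphi$ decreases at a rate bounded away from zero, whereas $w(\cdot)$ is nondecreasing with slope $o(1)$. So both bounds extend to all points near $0$. Reflection handles the points near $M$. □

Let $\rho(x)=\sqrt{\log n}\,\{d(x)/n\}^{1/3}$. For $k=1,2$, let $\mathcal C_k$ be the set of differences $\varphi=F-F_0$, with $F$ a distribution function, that vanish outside $[a_n,M-a_n)$ and satisfy $|\varphi|\le k\rho$ on that interval. These sets are convex and compact in $L_2$. Put
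$$q_\varphi(z)=\frac{\varphi(z)-\varphi(z-1)}{\sqrt{g_0(z)}},\qquad 0<z<M+1,$$
and $q_\varphi=0$ elsewhere. Summing over translates shows that $\|\varphi\|\lesssim\|q_\varphi\|$.

By KOMLÓS, MAJOR and TUSNÁDY (1975) we may assume that there is a Brownian motion $W$, depending on $n$, such that uniformly in $z$
$$n(\mathbb G_n-G_0)(z)=\sqrt n\Big\{\int_0^z\sqrt{g_0}\,dW-G_0(z)\int\sqrt{g_0}\,dW\Big\}+O_p(\log n). \tag{10}$$
Define an isometry $S_b$ of $L_2$ by $(S_bq)(T_bx)=q(x)/\sqrt{T_b'(x)}$, and set
$$\xi_b(q)=\int S_bq\,dW,\qquad \Lambda_b(\varphi)=\sqrt n\,\xi_b(q_\varphi)-\frac n2\|q_\varphi\|^2,\qquad V_b^*=\max_{\mathcal C_1}\Lambda_b .$$
The point of this construction is that the law of the process $\Lambda_b$ does not depend on $b$.

PROPOSITION 1. *Uniformly in $|\Delta|\le r_n$,*
$$\ell_n(b)-\sum_i\log g_0(Z_i)=V_b^*-\tfrac12nI\Delta^2+(1+\sqrt n|\Delta|)\,O_p(\log^3n).$$

PROOF. We write $\approx$ for equality up to an error of the stated order, uniformly in $b$ and $\varphi$.

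*Step 1: truncation.* Take the maximizer $F$ of Lemma 2. Replace it by $F_0$ outside $[a_n,M-a_n)$, and clip it to $[F_0(a_n),F_0(M-a_n)]$ inside. This changes $F$ by $O(a_n)$, and only within $2a_n$ of $0$ and $M$.

The $O(na_n)$ affected observations near $1$ and $M$ each change the log likelihood by $O(a_n)$. The $O(\log^2n)$ affected observations near $0$ and $M+1$ each change it by $O(\log n)$. Indeed, $g_F(x_i)\ge1/n$ by (8), the new density is at least $g_0/2$, and with probability tending to one no observation is within $1/n$ of an end. The total change is $O(\log^3n)$.

The truncated function is $F_0+\hat\varphi$, with $\hat\varphi\in\mathcal C_1$ and $\sup|\hat\varphi|/\rho=o(1)$.

*Step 2: expansion on $\mathcal C_2$.* Partition $[a_n,M+1-a_n]$ into $O(n^{1/3})$ cells $J$ of length $|J|\asymp(d_J/n)^{1/3}$, where $d_J$ is the distance from $J$ to $\{0,M+1\}$. Put $\epsilon_J=|J|/d_J$. Then
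$$nG_0(J)\asymp\epsilon_J^{-2},\qquad \epsilon_J\lesssim(\log n)^{-2/3},\qquad \sum_J\epsilon_J\lesssim\log n.$$
Let $F-F_0=\varphi\in\mathcal C_2$ and $e=g_F/g_0-1$. Monotonicity of $F$ gives $\|\varphi\|_J\lesssim|J|+\sup_J|\varphi|$, and hence $\|e\|_J\lesssim\epsilon_J\sqrt{\log n}=o(1)$. By (3) and (7), both $\sum|e(x_i)|^3$ and $\sum e(x_i)^2-n\int e^2p_b$ are $O(\log^{5/2}n)$. Also $n\|q_\varphi\|^2\lesssim n^{1/3}\log n$, so $n\int e^2p_b\approx n\|q_\varphi\|^2$.

By (10) and (3),
$$\sum_ie(x_i)\approx n\int ep_b+\sqrt n\,\xi_b(e\sqrt{p_b})\approx n\int\alpha_b(g_F-g_0)+\sqrt n\,\xi_b(q_\varphi).$$
Therefore
$$\sum_i\log(g_F/g_0)(x_i)\approx\Lambda_b(\varphi)+n\int\alpha_b(g_F-g_0). \tag{11}$$

*Step 3: the drift.* The function $\beta_b=T_b'/b-1$ is periodic with mean zero. So $\int\beta_bg_F=0$ for every $F$, by (1). Using (3) and a Taylor expansion,
$$\sum_i\log\frac{g_0(x_i)}{bg_0(Z_i)}=\sum_i\log\frac{1+\beta_b}{1+\alpha_b}(x_i)\approx-\frac n2\int(\alpha_b-\beta_b)^2g_0 .$$
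Adding (11), the log likelihood ratio $L_b(\varphi)=\sum_i\log\{g_F(x_i)/(bg_0(Z_i))\}$ satisfies
$$L_b(\varphi)\approx\sqrt n\,\xi_b(q_\varphi)-\frac n2\big\|q_\varphi-(\alpha_b-\beta_b)\sqrt{g_0}\big\|^2 .$$
Now $\alpha_b-\beta_b$ equals $\Delta(1+vg_0'/g_0)$ plus a remainder that is $O(|\Delta|)$ uniformly and $O(\Delta^2)$ in $L_1$. The remainder contributes $O(n^{2/3}\Delta^2\sqrt{\log n}+n|\Delta|^3)$, which is negligible. Define
$$\eta(x)=F_0(x)f^\circ(x)-\sum_{j\ge1}f_0(x-j),\qquad\psi=\eta+vf_0. \tag{12}$$
The function $\psi$ is piecewise Lipschitz, vanishes outside $[0,M]$, and is $O(d)$ on $[0,M]$. Direct calculation gives
$$(1+vg_0'/g_0)\sqrt{g_0}=q_\psi+(1-f^\circ)\sqrt{g_0}.$$
Since $f^\circ$ is periodic, the last term is orthogonal to $q_\psi$ and to every $q_\varphi$, and its squared norm is $I$.

Multiply $\psi$ by a piecewise linear cutoff that is $0$ within $n^{-1/6}$ of $\mathbb Z\cup(M+\mathbb Z)$ and $1$ beyond twice that distance. The product $\psi_n$ has Lipschitz constant $O(n^{1/6})$, and $q_{\psi_n}$ has bounded variation uniformly in $n$. The function $(q_\psi-q_{\psi_n})/\sqrt{g_0}$ is bounded and lives on a set of measure $O(n^{-1/6})$. Replacing $\psi$ by $\psi_n$ therefore costs $O(\sqrt{n\log n}\,|\Delta|)$. Thus, on $\mathcal C_2$,
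$$L_b(\varphi)\approx\Lambda_b(\varphi-\Delta\psi_n)-\tfrac12nI\Delta^2. \tag{13}$$

*Step 4: removing the shift.* Let $\epsilon=Cn^{1/6}|\Delta|$, with $C$ so large that $\epsilon F_0\pm\Delta\psi_n$ are nondecreasing. Note that $\Delta\psi_n=o(\rho)$, and that $\Lambda_b((1-\epsilon)\varphi)\ge(1-\epsilon)\Lambda_b(\varphi)$ by concavity.

We have $(1-\epsilon)(\hat\varphi-\Delta\psi_n)\in\mathcal C_1$, so $\Lambda_b(\hat\varphi-\Delta\psi_n)\le V_b^*/(1-\epsilon)$. Conversely, let $\varphi_b^*$ maximize $\Lambda_b$ on $\mathcal C_1$. Then $(1-\epsilon)\varphi^*_b+\Delta\psi_n\in\mathcal C_2$, and at this point the first term on the right of (13) is at least $(1-\epsilon)V_b^*$.

Finally, Lévy's modulus of continuity and (3), applied on each cell, give $\sup_bV_b^*=O_p(n^{1/3}\log n)$. Hence $\epsilon V_b^*\approx0$. □

## 5 Differentiating with respect to the width

It is convenient to maximize over a finite set. For fixed $n$, $\Lambda_b(\varphi)$ is almost surely continuous in $(b,\varphi)$ on a compact set. So there is a finite nonrandom set $\mathcal C^0\subset\mathcal C_1$, containing $0$, such that $V_b=\max_{\mathcal C^0}\Lambda_b$ satisfies $\sup_b(V_b^*-V_b)\le1/n$ with probability tending to one.

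Let $\varphi_b$ be the maximizer over $\mathcal C^0$, which is almost surely unique. On the event just described, strong concavity gives $\|\varphi_b-\varphi_b^*\|\lesssim1/n$. Hence
$$\text{the Lévy distance between }F_0+\varphi_b\text{ and }F_0+\varphi_b^*\text{ is }O(n^{-2/3}). \tag{14}$$

Put $H_b=S_bq_{\varphi_b}$ and $v_b=v\circ T_b^{-1}$. In Stieltjes integrals, integrands take the average of their one-sided limits at jumps. Define
$$\mathcal D_b(H,G)=-\int v_bG\,dH-\frac12\int v_b'GH\,dz,\qquad Q(b,\tilde b)=n\mathcal D_b(H_b,H_{\tilde b}).$$

The next lemma is a form of Gaussian interpolation. See CHATTERJEE (2014) for the use of that method in the study of maxima.

LEMMA 3. *Fix $b_1,\dots,b_k$ and a compactly supported Lipschitz function $\vartheta$. Let $\Psi(y_0,\dots,y_{k+1})$ be smooth with polynomially bounded derivatives. Then $b\mapsto E\Psi(V_b,V_{b_1},\dots,V_{b_k},\int\vartheta\,dW)$ is Lipschitz, and its derivative is almost everywhere*
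$$\sum_{j=1}^kE\big[\partial_0\partial_j\Psi\cdot Q(b,b_j)\big]+\sqrt n\,E\big[\partial_0\partial_{k+1}\Psi\cdot\mathcal D_b(H_b,\vartheta)\big].$$

PROOF. Let $q$ and $G$ be fixed compactly supported functions of bounded variation, and let $\bar G$ be a primitive of $G$. Then
$$\langle S_bq,G\rangle=-\int\bar G\circ T_b\;d\big(q/\sqrt{T_b'}\big).$$
This is Lipschitz in $b$. Its derivative is $\mathcal D_b(S_bq,G)$, except for the countably many $b$ at which a moving jump of $S_bq$ meets a jump of $G$.

For a Gaussian vector $\xi$ with fixed mean and Lipschitz covariance $C(b)$, and a smooth $f$ with polynomially bounded derivatives, one has $\frac d{db}Ef(\xi)=\frac12\sum C'_{ij}E\partial_i\partial_jf(\xi)$. Apply this to the vector made up of the blocks $(\Lambda_b(\varphi))_{\varphi\in\mathcal C^0}$, $(\Lambda_{b_j}(\varphi))_{\varphi\in\mathcal C^0}$ and $\int\vartheta\,dW$, with each maximum replaced by $\gamma^{-1}\log\sum e^{\gamma\Lambda}$.

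Covariances within a block are constant. So only the covariances between the first block and the others contribute, and these terms involve only first derivatives of the smoothed maxima. Let $\gamma\to\infty$ in the integrated identity and use dominated convergence. □

For $0<y<1$ define the local contribution
$$\Gamma_n(y)=-n^{2/3}\sum_{j\in\mathbb Z}\int_{(y+j,\;y+j+n^{-1/3}]}v_b\,(H_{\tilde b}-H_b)\,dH_b .$$

LEMMA 4. *Uniformly in $b$ and $\tilde b$:*

*(i) $E\|H_b\|^4\lesssim n^{-4/3}$ and $EQ(b,\tilde b)^2\lesssim n^{4/3}$.*

*(ii) $E\int_0^1|\Gamma_n|^{3/2}dy\lesssim1$ and $E|n^{-2/3}Q(b,\tilde b)-\int_0^1\Gamma_n\,dy|\to0$.*

*(iii) For each fixed $L$, $\;E\int_0^M\sup_{|s|\le L}n^{2/3}\varphi_b(x+n^{-1/3}s)^2\,dx$ is bounded.*

*(iv) $E(V_b-V_{\tilde b})^4\lesssim n^{4/3}(b-\tilde b)^2$.*

PROOF. Let $\varphi\in\mathcal C_1$, and let $3J$ be the cell $J$ tripled about its centre. Monotonicity of $F_0+\varphi$ gives
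$$\|\varphi\|_J\lesssim|J|+\Big(|J|^{-1}\int_{3J}\varphi^2\Big)^{1/2},$$
and the same holds on $J-1$. Near $0$ and near $M+1$ only one of $\varphi(z)$, $\varphi(z-1)$ is nonzero. Hence
$$\sum_J|J|\,\|q_\varphi\|_J^2\lesssim\sum_J\frac{|J|^3}{d_J}+\int_0^{M+1}\frac{\varphi(z)^2+\varphi(z-1)^2}{g_0(z)}\,dz\lesssim n^{-2/3}+\|q_\varphi\|^2 .$$
The process $x\mapsto\xi_b(1_{[0,x]})$ is a Brownian motion. Let $\zeta^2$ be the sum over the cells of its squared oscillation on $J$ divided by $|J|$. Then $E\zeta^4\lesssim n^{2/3}$. By (3) and the Cauchy–Schwarz inequality, $|\xi_b(q_\varphi)|\lesssim\zeta(n^{-1/3}+\|q_\varphi\|)$. As $\Lambda_b(\varphi_b)\ge0$, we get $\|H_b\|\lesssim n^{-1/3}+\zeta/\sqrt n$. This proves the first bound in (i).

Next let $\chi_1=\varphi_b\circ T_b^{-1}$ and $\chi_2=\varphi_b(T_b^{-1}(\cdot)-1)$, and define $\chi_3,\chi_4$ in the same way from $\tilde b$. Each $\chi_k(z)+Cz$ is nondecreasing, for a fixed $C$. Consider the Lipschitz envelope
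$$a(z)=n^{-1/3}+\max_k\sup_{z'}\{|\chi_k(z')|-|z-z'|\}.$$
If $|\chi_k(z')|=r$, then $|\chi_k|\ge r/2$ on an interval of length $r/(2C)$ next to $z'$. So $a-n^{-1/3}$ is bounded by a multiple of the Hardy–Littlewood maximal function of $\sum|\chi_k|$. Consequently
$$\int_0^{M+1}a^2\lesssim\mathcal E^2,\qquad\text{where }\mathcal E=n^{-1/3}+\|H_b\|+\|H_{\tilde b}\|\lesssim1.$$
This gives (iii).

On $[0,M+1]$ put $d\nu=|d\chi_1|+|d\chi_2|+dz\le d\chi_1+d\chi_2+C'dz$. This measure has bounded mass, and partial integration gives $\int a^2d\nu\lesssim\mathcal E^2$. On the support of $v_b$ we have $|H_b|+|H_{\tilde b}|\lesssim a$ and $|dH_b|\lesssim d\nu$. Thus $|Q|\lesssim n\mathcal E$, which completes (i).

On an interval of length $n^{-1/3}$, the function $a$ is of constant order and the mass of $\nu$ is $O(a)$. Therefore
$$\int_0^1|\Gamma_n|^{3/2}dy\lesssim n^{2/3}\int a^2d\nu\lesssim n^{2/3}\mathcal E^2.$$
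Since $\int v_bH_b\,dH_b=-\frac12\int v_b'H_b^2\,dz$, we also have $n^{-2/3}Q-\int\Gamma_n=O(n^{1/3}\mathcal E^2)$. This proves (ii).

By Lemma 3, $E(V_b-V_{\tilde b})^4$ has derivative $-12E[(V_b-V_{\tilde b})^2Q(b,\tilde b)]$ in $b$. The Cauchy–Schwarz inequality and (i) give (iv). □

## 6 The motion of the jumps

We now find the limit of $Q$. We first collect some facts about Brownian motion. Part (i) of the next lemma is close to results of ABRAMSON and EVANS (2014). Part (iii) uses the method of ASMUSSEN, GLYNN and PITMAN (1995).

LEMMA 5. *Let $B$ and $\bar B$ be independent two-sided Brownian motions, and let $0<\lambda<1$.*

*(i) Almost surely, for every $L$, the set*
$$\mathcal M_L=\{\tau:\ B(s)\le B(\tau)+L|s-\tau|\text{ whenever }|s-\tau|\le1\}$$
*is locally finite and consists of strict local maximizers of $B$.*

*(ii) Almost surely $A_\lambda$ exists, is unique and differs from $0$ and $-1$. Its law is weakly continuous in $\lambda$, and $\pi(\lambda)>0$.*

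*(iii) For a compact interval $J$, let $\tau_\delta$ be the maximizer over $J$ of*
$$(1-\lambda)B(s)+\lambda B(s+\delta)+\sqrt{\lambda(1-\lambda)}\,\{\bar B(s+\delta)-\bar B(s)\}.$$
*As $\delta\downarrow0$, $(\tau_\delta-\tau_0)/\delta$ converges in law to $A_\lambda$ and is asymptotically independent of $(B,\bar B)$. Also, $\{B(\tau_0)-B(s)\}/|s-\tau_0|^{2/3}$ is almost surely bounded away from zero on $J\setminus\{\tau_0\}$.*

PROOF. (i) Suppose $\mathcal M_L$ meets $[0,\epsilon]$, and let $a$ be $L\epsilon$ plus the oscillation of $B$ there. Then $B(\epsilon+s)-B(\epsilon)$ and $B(-s)-B(0)$ both stay below $a+Ls$ for $0\le s\le\frac12$. Given $a$, these events are independent and each has probability $O(a)$. So $\mathcal M_L$ meets $[0,\epsilon]$ with probability $O(\epsilon)$, and Fatou's lemma gives local finiteness.

Now let $\tau\in\mathcal M_L$, and enlarge $L$ so that the defining inequality holds for $|s-\tau|\le2$. Suppose $s_k\to\tau$ with $s_k\ne\tau$ and $B(s_k)\ge B(\tau)$. Let $s_k'$ maximize $B(s)-2L|s-s_k|$ over $|s-\tau|\le2$. Then $s_k'\ne\tau$, $|s_k'-s_k|\le|s_k-\tau|$, and $s_k'\in\mathcal M_{2L}$ for large $k$. This contradicts local finiteness.

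(ii) Almost surely $R(s)/|s|^{1/3}\to\infty$ as $|s|\to\infty$, while the unit increments of $\bar B$ grow at most logarithmically. So $\mathcal Z_\lambda(s)\to-\infty$, uniformly in $\lambda$. Given $R$, the process is Gaussian with nondegenerate increments, so its maximizer is unique (KIM and POLLARD, 1990, Lemma 2.6). Continuity in $\lambda$ follows.

By Fatou's lemma, $R(s)+|R(1+s)-R(1)|=O(\sqrt s)$ along some sequence $s\downarrow0$ determined by $R$. Along it, the event $\mathcal Z_\lambda(s)>\mathcal Z_\lambda(0)$ has conditional probability bounded below. Blumenthal's law gives $A_\lambda\ne0$, and the point $-1$ is symmetric.

Finally, add to $\bar B$ a high tent function supported on $[\frac14,\frac34]$. This gives an equivalent law, under which the maximizer lies in $(-1,0)$ with probability close to one. Hence $\pi(\lambda)>0$.

(iii) Given $\tau_0$, the two pieces of $B(\tau_0)-B(\tau_0+\cdot)$ on $J-\tau_0$ are independent Brownian meanders (DENISOV, 1984). The law of a meander is absolutely continuous with respect to that of the three-dimensional Bessel process (IMHOF, 1984). The growth statement follows because $R(s)/|s|^{2/3}\to\infty$ as $s\to0$.

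Suppose first that the two pieces are those of $R$. Centred at $\tau_0$ and rescaled by $\delta$, the process in (iii) is then a copy of $\mathcal Z_\lambda$. Let $A^{(\delta)}$ be the global maximizer of that copy. Both $\tau_\delta-\tau_0$ and $\delta A^{(\delta)}$ tend to zero in probability, so by uniqueness they coincide with probability tending to one.

For each $\epsilon>0$, $A^{(\delta)}$ agrees with probability tending to one with a function of the increments within distance $\epsilon$ of $\tau_0$. The germ $\sigma$-field of these increments is trivial. Hence $A^{(\delta)}$ is asymptotically independent of any fixed random variable. This property, and with it the limit law, is preserved under an absolutely continuous change of measure. □

Coupled systems resembling our stationary solutions arise for competing risks in GROENEBOOM, MAATHUIS and WELLNER (2008). Here stationarity allows a short uniqueness proof, using the coupling of YAMADA and WATANABE (1971).

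LEMMA 6. *There is at most one stationary solution at $y$, and it is a measurable function of $(W_j)$. Each $\Phi_j$ is a nonconstant step function. The maximizers of $Y_j$ form a locally finite set of strict local maximizers of $B_j$. The functions $\Phi_j$ and $\Phi_{j+1}$ have no common jump.*

PROOF. Stationarity of $\varphi_j$ shows that $\Phi_j$ is not constant. So $Y_j$ attains its maximum, and $u_j=\max Y_j-Y_j$ is a stationary process.

Couple two solutions $\varphi,\tilde\varphi$ so that they are conditionally independent given $(W_j)$. The coupling is stationary. We have $u_j,\tilde u_j\ge0$ and $u_j\,d\Phi_j=\tilde u_j\,d\tilde\Phi_j=0$. Partial integration therefore gives
$$\int_0^T\sum_{j=0}^{m+1}g_j(e_j-\tilde e_j)^2ds=\sum_{j=0}^m\int_0^T(\varphi_j-\tilde\varphi_j)\,d(\tilde u_j-u_j)\le\Big[\sum_{j=0}^m(\varphi_j-\tilde\varphi_j)(\tilde u_j-u_j)\Big]_0^T .$$
The right side is tight as $T\to\infty$. Truncate the stationary integrand on the left at $1$ and divide by $T$. Bounded convergence shows that it has mean zero. Thus $\varphi=\tilde\varphi$, which gives both uniqueness and measurability.

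Since $Y_j-B_j$ is locally Lipschitz, Lemma 5(i) applies to the maximizers of $Y_j$. In particular $\Phi_j$ is a step function.

Lastly, $B_{j+1}=-cB_j+c'W'$ with $c,c'>0$ and a Brownian motion $W'$ independent of $B_j$. A common local maximizer of $B_j$ and $B_{j+1}$ would also be one of $W'$. This has probability zero, because $B_j$ has only countably many local maximizers. □

PROPOSITION 2. *A stationary solution exists for almost every $y$, and $\mu$ is positive almost everywhere and integrable. Let $b=1+n^{-4/9}u$ and $\tilde b=1+n^{-4/9}\tilde u$, with $u>\tilde u$ fixed. Then $n^{-2/3}Q(b,\tilde b)\to-\sigma_v^2/2$ in $L_1$, where*
$$\sigma_v^2=\int_0^M\mu(x)\Big\{\frac{v(x)}{g_0(x)}E\operatorname{sign}A_{\lambda(x)}+\frac{v(x+1)}{g_0(x+1)}E\operatorname{sign}(A_{\lambda(x)}+1)\Big\}dx. \tag{15}$$

PROOF. *Step 1: the view from a random point.* Let $y$ be uniform on $(0,1)$ and independent of $W$. Values $y>M$ contribute nothing in the limit. Put
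$$W_j^n(s)=n^{1/6}\{W(y+j+n^{-1/3}s)-W(y+j)\},\qquad\varphi_j^n(s)=n^{1/3}\varphi_b(y+j+n^{-1/3}s).$$
By Lemma 4(iii) and Helly's theorem, the $\varphi_j^n$ are tight for local $L_2$ convergence. By (14), $\varphi_b^*$ has the same local limits as $\varphi_b$. A shift in $s$ amounts to a shift of $y$ of order $n^{-1/3}$. So every subsequential limit is stationary, conditionally on $y$.

Since $n^{1/3}\rho\to\infty$ on $(0,M)$, the constraint $|\varphi_b^*|\le\rho$ is inactive on any fixed window in $s$, with probability tending to one. Within such a window we may move a little mass of $F_0+\varphi_b^*$ from the vicinity of a support point $x$ to any other point $x'$, and this cannot increase $\Lambda_b$.

Write $T_bx=y+j+n^{-1/3}s$, $\;T_bx'=y+j+n^{-1/3}s'$ and $\delta_b=n^{1/3}(b-1)$. Using $T_b(x+1)=T_bx+b$ and (3), the first order condition reads
$$B_j^b(s')-B_j^b(s)+\int_s^{s'}k_n\le O_p(n^{-1/3}),\qquad B_j^b(s)=\frac{W^n_{j+1}(s+\delta_b)}{\sqrt{g_{j+1}}}-\frac{W_j^n(s)}{\sqrt{g_j}}. \tag{16}$$
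The error is uniform on the window, and comes from freezing the Lipschitz weights in the Brownian integrals. The function $k_n$ comes from the quadratic part of $\Lambda_b$. It is bounded in probability on the window, and converges to $e_j-e_{j+1}$ along with $\varphi^n$.

Every support point of a limit measure is a limit of support points. So (16) shows that every subsequential limit is a stationary solution at $y$, for almost every $y$. By Lemma 6, the limit is a function of $(y,(W_j))$, and it is the same for $b$ and $\tilde b$. Lemma 6 also gives $\mu>0$. Lemma 4(iii) and Fatou's lemma give $\int\mu<\infty$.

*Step 2: locating the jumps.* Put $\delta=\delta_b-\delta_{\tilde b}=(u-\tilde u)n^{-1/9}$. For an interval $J$ with rational endpoints, let $\tau_n$ and $\tilde\tau_n$ maximize $B_j^b$ and $B_j^{\tilde b}$ over $J$, and put $A^n_{j,J}=(\tau_n-\tilde\tau_n)/\delta$.

Given $y$, rotate the pair $(-W_j^n,\,W_{j+1}^n(\cdot+\delta_{\tilde b}))$ so that its first coordinate is proportional to $B_j^{\tilde b}$. This puts us in the setting of Lemma 5(iii), with $\lambda=\lambda(y+j)$.

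Pass to a subsequence along which the local processes, all the $A^n_{j,J}$, and the countably many tight constants in (16) and Lemma 5(iii) converge jointly. Use an almost sure representation. Given $(y,(W_j))$, each limit $A_{j,J}$ has the law of $A_{\lambda(y+j)}$.

Let $\tau$ be a jump point of $\Phi_j$. Take the first rational interval $J$, in some fixed enumeration, such that $\tau$ is interior to $J$, is the only maximizer of $B_j$ and of $Y_j$ in $J$, and $J$ contains no jump of $\Phi_{j\pm1}$. Such an interval exists by Lemma 6.

By (16), the support points $s\in J$ converge uniformly to $\tau$, and so does $\tau_n$. Take $s'=\tau_n$ in (16) and use the growth bound of Lemma 5(iii). For some random $c>0$ this gives
$$c|s-\tau_n|^{2/3}\le O(|s-\tau_n|)+O(n^{-1/3}).$$
So $|s-\tau_n|=O(n^{-1/2})$. By (14), all but $o(1)$ of the rescaled mass of $F_0+\varphi_b$ in $J$ lies within $O(n^{-1/3})=o(\delta)$ of $\tau_n$. The same holds for $\tilde b$ and $\tilde\tau_n$.

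*Step 3: the limit of $\Gamma_n$.* Let $\kappa$ be the size of the jump at $\tau$, and write $A=A_{j,J}$. In local coordinates, $n^{1/3}H_b$ makes a step $\kappa/\sqrt{g_j}+o(1)$ at $\tau_n$ in window $j$. It makes a step $-\kappa/\sqrt{g_{j+1}}+o(1)$ at $\tau_n+\delta_b$ in window $j+1$. Each step is spread over a length $o(\delta)$.

The positions of these steps exceed those of the corresponding steps of $n^{1/3}H_{\tilde b}$ by $\delta(A+o(1))$ and $\delta(A+1+o(1))$. Almost surely $A\notin\{0,-1\}$. So during a step of $H_b$, the step of $H_{\tilde b}$ is either complete or not yet begun.

Since $H_b\,dH_b=\frac12d(H_b^2)$, the two steps contribute
$$\frac{\kappa^2}{2g_j}\operatorname{sign}A\qquad\text{and}\qquad\frac{\kappa^2}{2g_{j+1}}\operatorname{sign}(A+1)$$
to the limit of $n^{2/3}\int(H_{\tilde b}-H_b)\,dH_b$. Away from the steps, $n^{1/3}|dH_b|$ is bounded by a multiple of $ds$ plus a measure of mass $o(1)$. Also $n^{1/3}(H_{\tilde b}-H_b)$ is bounded and tends to zero almost everywhere. Hence $\Gamma_n(y)$ converges to
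$$\Gamma=-\frac12\sum_{j=0}^m\ \sum_{0<\tau<1}\kappa^2\Big\{\frac{v(y+j)}{g_j}\operatorname{sign}A+\frac{v(y+j+1)}{g_{j+1}}\operatorname{sign}(A+1)\Big\}.$$
The jumps and the intervals $J$ are functions of $(y,(W_j))$. Conditioning on these gives $E\Gamma=-\sigma_v^2/2$. The coefficients in (15) are bounded, by (5).

*Step 4: averaging.* Run the same argument at two independent uniform points $y,y'$. Their local Brownian motions, and therefore their variables $A^n_{j,J}$, are asymptotically independent. Each limiting solution is a function of its own location and Brownian motions. So $(\Gamma_n(y),\Gamma_n(y'))$ converges to two independent copies of $\Gamma$.

For bounded continuous $\Psi$, the first two moments now show that $\int_0^1\Psi(\Gamma_n)\,dy\to E\Psi(\Gamma)$ in $L_2$. Lemma 4(ii) supplies uniform integrability, and gives $n^{-2/3}Q\to E\Gamma$ in $L_1$. This limit does not depend on the subsequence. □

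PROOF OF THEOREM 1. Put $\mathbb V_n(u)=n^{-1/9}(V_{1+n^{-4/9}u}-V_1)$. Proposition 1 gives, uniformly in $|u|\le n^{4/9}r_n$,
$$n^{-1/9}\{\ell_n(1+n^{-4/9}u)-\ell_n(1)\}=\mathbb V_n(u)-\tfrac12Iu^2+(1+|u|)\,o_p(1). \tag{17}$$
By Lemma 4(iv), $E\{\mathbb V_n(u)-\mathbb V_n(\tilde u)\}^4\lesssim(u-\tilde u)^2$. Kolmogorov's chaining argument gives tightness, and on the same range of $u$,
$$E\sup_{|u|\le L}\mathbb V_n(u)^4\lesssim L^2. \tag{18}$$

*Finite-dimensional distributions.* Take $u_0<\dots<u_k$ and reals $c_j$ with $\sum_{j=0}^kc_j=0$. For $u_{k-1}\le u\le u_k$ put
$$\phi_n(u)=E\exp\Big\{\mathrm i\sum_{j<k}c_j\mathbb V_n(u_j)+\mathrm ic_k\mathbb V_n(u)\Big\}. \tag{19}$$
Lemma 3 and Proposition 2 give $\phi_n'(u)=-\frac12c_k^2\sigma_v^2\phi_n(u)+o(1)$ for almost every $u$. The error is bounded, by Lemma 4(i). Hence
$$\phi_n(u_k)=\phi_n(u_{k-1})\exp\{-\tfrac12c_k^2\sigma_v^2(u_k-u_{k-1})\}+o(1).$$
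Induction on $k$ shows that $\sigma_v^2\ge0$ and that $\mathbb V_n\xrightarrow{\mathcal D}\sigma_v\mathbb B$.

*The constant.* Put $\omega(\lambda)=(1-\lambda)E\operatorname{sign}A_\lambda+\lambda E\operatorname{sign}(A_\lambda+1)$. The expression in braces in (15) equals
$$v(x)\Big\{\frac1{g_0(x)}+\frac1{g_0(x+1)}\Big\}\omega(\lambda(x))+\frac{E\operatorname{sign}(A_{\lambda(x)}+1)}{g_0(x+1)}.$$
So far we have used only (F) and (5). The left side of (17) does not involve $v$, so $\sigma_v^2$ does not depend on $v$.

Apply this with $F_0$ uniform on $[0,\frac12]$, for which $\lambda(x)=2x$. We may add to $v$ any smooth periodic function supported, modulo $1$, inside $(0,\frac12)$. Since $\mu>0$, it follows that $\omega=0$ almost everywhere. By Lemma 5(ii) $\omega$ is continuous, so it vanishes on $(0,1)$. This is a statement about $A_\lambda$ alone, and we may use it for every $F_0$.

Now $E\operatorname{sign}(A_\lambda+1)-E\operatorname{sign}A_\lambda=2\pi(\lambda)$. Together with $\omega=0$, this gives $E\operatorname{sign}(A_\lambda+1)=2(1-\lambda)\pi(\lambda)$. Thus $\sigma_v^2$ equals $\sigma^2$ of (4), which is finite and positive. This proves (i).

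*The maximizer.* Under (B), Lemma 1 places $\hat u_n=n^{4/9}(\hat b_n-1)$ in the range of (17) with probability tending to one. By (18),
$$P\Big(\sup_{|u|\le2L}\mathbb V_n(u)\ge IL^2/4\Big)\lesssim L^{-6}.$$
Summing over dyadic $L$ shows that $\hat u_n=O_p(1)$. The argmax theorem and Brownian scaling give (ii) and (iii). □

## 7 Density estimation based on $\hat F_n$

We return to the estimator of GROENEBOOM and JONGBLOED (2003), now computed without knowing the width:
$$\hat f_{n,h}(t)=\int K_h(t-x)\,d\hat F_n(x),\qquad K_h(u)=h^{-1}K(u/h).$$

**(K)** $K$ vanishes outside $[-1,1]$, integrates to one, and has a Lipschitz derivative on $\mathbb R$.

Write $f_h(t)=\int K_h(t-x)\,dF_0(x)$, and recall the function $\eta$ from (12).

THEOREM 2. *Let (F), (B) and (K) hold, and let $f_0$ be continuously differentiable on $[0,M]$. Let $t\in(0,M)$ be such that neither $t$ nor $M-t$ is an integer. If $h\to0$ and $n^{1/3}h/\log^2n\to\infty$, then*
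$$\hat f_{n,h}(t)-f_h(t)=(nh^3)^{-1/2}N_n+n^{-4/9}C_n,\qquad(N_n,C_n)\xrightarrow{\mathcal D}\big(N,\ \eta'(t)(2\sigma/I)^{2/3}\mathbb C\big),$$
*where $N$ is independent of $\mathbb C$ and is normal with mean zero and variance $F_0(t)\{1-F_0(t)\}\int K'(u)^2du$. In particular:*

*(i) If $n^{1/27}h\to0$, then $(nh^3)^{1/2}\{\hat f_{n,h}(t)-f_h(t)\}\xrightarrow{\mathcal D}N$.*

*(ii) If $n^{1/27}h\to c\in(0,\infty]$, then $n^{4/9}\{\hat f_{n,h}(t)-f_h(t)\}\xrightarrow{\mathcal D}c^{-3/2}N+\eta'(t)(2\sigma/I)^{2/3}\mathbb C$.*

REMARK. Part (i) covers the usual choice $h\asymp n^{-1/7}$, for which ignorance of the width costs nothing to first order. The coefficient $\eta'(t)$ in (ii) is positive, for instance, when $F_0$ is uniform, since then $\eta'(t)=f_0(t)f^\circ(t)$.

PROOF. By the assumption on $t$, we can choose $v$ in (5) to vanish near $t$ as well. Then $v=j$ near $t+j$. Take $b=\hat b_n$ and $F=\hat F_n\circ T_b$, so that $F=\hat F_n$ near $t$. Let $\mathbb P_n$ be the empirical distribution of the $x_i$.

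We use the score function of GROENEBOOM and JONGBLOED (2003), which here takes the form
$$\theta(x+j)=K_h'(t-x)\big(1\{j\le0\}-F_0(x)\big),\qquad|x-t|\le h,\quad0<t+j<M+1,$$
with $\theta=0$ elsewhere. With $e=g_F/g_0-1$, telescoping gives
$$\hat f_{n,h}(t)-f_h(t)=\int\theta e\,g_0 .$$

The integer translates of $\theta g_0$ sum to zero. So $\theta g_0=\chi-\chi(\cdot-1)$ for a Lipschitz function $\chi$, supported in a fixed compact subset of $(0,M)$, with $\int|\chi'|\lesssim h^{-2}$.

By Lemma 2, every point of that subset is within $O(r_n)$ of an atom of $F$. By Lemma 2 and (7), $\int_Jd\mathbb P_n/g_F=|J|+O(r_n^2)$ for intervals $J$ of length $O(r_n)$ away from $0$ and $M+1$. Hence the function $D$ of (8) equals $1+O(r_n^2)$ on the support of $\chi$. Therefore
$$\int\frac{\theta g_0}{g_F}\,d\mathbb P_n=\int\chi'(D-1)\,dx=O(r_n^2h^{-2}).$$
On the support of $\theta$ we have $g_0/g_F=1-e+O(r_n^2)$. Applying (3) and (7) on cells of length $n^{-1/3}$ gives $\int\theta e\,d\mathbb P_n=\int\theta e\,g_0+O(n^{-2/3}h^{-1}\log n)$. It follows that
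$$\hat f_{n,h}(t)-f_h(t)=\int\theta\,d\mathbb P_n+O_p(n^{-2/3}h^{-2}\log n).$$
The remainder is $o_p((nh^3)^{-1/2})$ by the condition on $h$.

Near $t+j$ the map $T_b$ is a translation by $j\Delta$, and $\Delta=O_p(n^{-4/9})$. Partial integration and (7) show that undoing these translations changes the centred part of $\int\theta\,d\mathbb P_n$ by $O_p(h^{-2}n^{-13/18}\sqrt{\log n})$, which is again negligible. With (10) and $\int\theta g_0=0$, we get
$$\int\theta\,d\mathbb P_n=\int\theta p_b+(nh^3)^{-1/2}\Big\{\int\vartheta\,dW+o_p(1)\Big\},\qquad\vartheta=h^{3/2}\theta\sqrt{g_0}.$$
Here $\|\vartheta\|^2\to F_0(t)\{1-F_0(t)\}\int K'^2$.

For the mean, note that $\sum_j(1\{j\le0\}-F_0(x))\,j\,g_0'(x+j)=\eta(x)$. Partial integration then gives
$$\int\theta p_b=\int K_h(t-x)\frac d{dx}\sum_j\big(1\{j\le0\}-F_0(x)\big)\{g_0(x+j+j\Delta)-g_0(x+j)\}\,dx=\Delta\{\eta'(t)+o_p(1)\}.$$

It remains to prove independence. Add a term $\mathrm ic\int\vartheta\,dW$ to the exponent in (19). Partial integration gives $|\mathcal D_b(H_b,\vartheta)|\lesssim\|H_b\|/h$. By Lemmas 3 and 4(i), the derivative $\phi_n'$ acquires an extra term of order
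$$n^{-1/9}\,n^{-4/9}\,n^{1/2}\,n^{-1/3}h^{-1}=n^{-7/18}h^{-1}\to0 .$$
So $\int\vartheta\,dW$ is asymptotically independent of $\mathbb V_n$, and hence of $n^{4/9}(\hat b_n-1)$. □

## 8 Concluding remarks

Under (F) and (B), joint maximum likelihood estimates the width at rate $n^{4/9}$, while a simple moment estimator achieves $\sqrt n$. The $\chi^2$ calibration of the profile likelihood fails as well. Under the conditions of Theorem 2, the smoothed MLE of the density is unaffected at the customary bandwidth, and the error in the width becomes visible only from bandwidth $n^{-1/27}$ upwards. The two rates for the width differ by the factor $n^{1/18}$, so the limits may be approached slowly.

The proof uses no formula for the MLE. It rests on the fact that, in the Gaussian approximation, a change of width acts on the noise by an isometry. The derivative of the covariance of the maximum is then a sum over the jumps of the estimator, and each term depends only on the size of a jump and the direction in which it moves.

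We have no closed form for $\mu$ or $\pi$. We have also not treated integer $M$, where (5) is impossible, or densities that vanish at the ends of their support.
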